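# The optimal number of preconditioner applications for large Lyapunov matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of solving $AX+XA^T+BB^T=0$ when the shifted systems are treated by preconditioners instead of sparse factorizations. Let $-A$ be symmetric positive definite with condition number $\kappa$, let $B$ have $p$ columns, and let every pole have a preconditioner with conjugate gradient convergence factor $\theta$. If $p\kappa^{o(1)}$ products with $A$ are allowed, then asymptotically $p\log\kappa\,\log^2(1/\epsilon)/(2\pi^2\log(1/\theta))$ preconditioner applications are necessary and sufficient for accuracy $\epsilon$. The lower bound covers adaptive and randomized algorithms, including tangential, sketched and recycling methods. A relaxed ADI iteration attains it, constant included. We also determine how much is saved by $K$ reusable factorizations, and show that the squared logarithm is unavoidable for fractional powers as well.

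## 1. Introduction

We consider the continuous-time Lyapunov equation

$$AX+XA^T+BB^T=0, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is large and stable and $B\in\mathbb R^{n\times p}$. Its solution is the controllability Gramian of $x'=Ax+Bu$, a basic object in control and model reduction [16]. Throughout, $A$ is symmetric and scaled so that $H=-A$ has spectrum in $[1,\kappa]$.

The leading solvers are the rational Krylov subspace method (RKSM) and the alternating direction implicit (ADI) iteration. Both reach accuracy $\epsilon$ after $O(p\log\kappa\log(1/\epsilon))$ exact solves with shifted matrices $H+sI$ [2, 6]. For $p\gg1$, the tangential RKSM [7] selects the right-hand sides of these solves adaptively. Zhang and Xue [19] combined it with randomized sketching and with a small set of repeated poles. They note that repeated poles allow a few factorizations, or a few preconditioners, to be reused, possibly at the price of slower convergence.

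A factorization at a nearby pole and a preconditioner at the correct pole are both approximations of $(H+sI)^{-1}$ of fixed quality. Yet the known costs differ. With preconditioners, each solve becomes an inner iteration, and the total grows like $\log^2(1/\epsilon)$. Relaxing the inner tolerances [10, 17] helps, and Kürschner and Freitag [10] report savings of up to one half. Other methods share preconditioned directions among shifts [1, 18]. One may therefore hope that a single well-chosen subspace removes the inner iteration altogether. Existing lower bounds do not exclude this. They concern the rank of $X$ or algorithms that use only matrix-vector products [3, 4, 11, 15], and they are linear in $\log(1/\epsilon)$.

We show that the inner iteration cannot be removed. With $K$ factorizations, and a budget of $p\kappa^\alpha$ triangular solves and products with $A$, the optimal number of preconditioner applications is

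$$\Big(\big(1-(4K+2)\alpha\big)_++o(1)\Big)N_0,\qquad N_0=\frac{p\,\log\kappa\,\log^2(1/\epsilon)}{2\pi^2\log(1/\theta)}. \tag{1.2}$$

In contrast, $K$ factorizations alone solve the equation in $\Theta\big(p(K+1)\kappa^{1/(4K+2)}\log(1/\epsilon)\big)$ operations. Thus $O(\log\kappa)$ fixed factorizations outperform preconditioners for all poles by a factor of order $\log(1/\epsilon)$. To our knowledge, this is the first lower bound for (1.1) in which the cost of inexactness appears.

The main contribution is the lower bound. We construct fixed linear preconditioners for which one application reduces a certain volume by at most the factor $\theta$, whatever vector is submitted. The upper bound is a quantitative form of the relaxed ADI method of [10].

Section 2 describes the cost model. Section 3 analyzes the relaxed ADI method, and section 4 proves the lower bound. Section 5 derives the optimal costs, and section 6 concludes.

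## 2. Background

We write $H+s$ for $H+sI$. Equation (1.1) reads $\mathcal L(X)=BB^T$, where $\mathcal L(X)=HX+XH$.

### 2.1. Shifted solves and preconditioners

An *exact operation* with pole $s$ is the map $v\mapsto(H+s)^{-1}v$ if $0\le s<\infty$, and the product $v\mapsto Hv$ if $s=\infty$. A *preconditioner application* is the map $v\mapsto M_sv$, where $M_s$ is a fixed symmetric matrix with

$$(1-\theta)^2(H+s)^{-1}\preceq M_s\preceq(1+\theta)^2(H+s)^{-1},\qquad 0<\theta<1. \tag{2.1}$$

Up to scaling, (2.1) says that the standard convergence factor of preconditioned conjugate gradients is at most $\theta$. Multigrid methods typically give a $\theta$ that is independent of $s$ and of the mesh.

We recall the bound for the Chebyshev iteration. After $m$ applications of $M_s$ and at most $m$ products per column, it returns

$$Y=(H+s)^{-1}W+(H+s)^{-1/2}\,\Pi\,(H+s)^{-1/2}W,\qquad \|\Pi\|_2\le2\theta^m. \tag{2.2}$$

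Here $\Pi$ is a polynomial in $(H+s)^{1/2}M_s(H+s)^{1/2}$.

### 2.2. Algorithms and accuracy

An *$(N,D,K)$-algorithm* receives $B$, $\kappa$, $\theta$ and $\epsilon$. It has no other access to $H$ than the following:

- at most $N$ preconditioner applications, with any number of poles;
- at most $D$ exact operations, among which at most $K$ distinct finite poles occur.

Thus $K$ counts factorizations. Each operation acts on one vector. Vectors and poles may be chosen adaptively and at random, and all other computation is free. The poles come from an arbitrary finite set $\mathbb S\subset[0,\infty)$, for example the nonnegative floating-point numbers. The output is a matrix $\widetilde X$ of rank at most some $r$. The quantities $\mathbb S,r,N,D,K$ do not depend on $n$, and our lower bounds do not depend on $\mathbb S$ or $r$.

We use the scale-invariant error

$$\operatorname{err}(\widetilde X)=\|H^{1/2}(X-\widetilde X)H^{1/2}\|_F\,/\,\|BB^T\|_F .$$

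An algorithm *has accuracy $\epsilon$* if $\operatorname{err}(\widetilde X)\le\epsilon$ with probability at least $1/2$, for every $n$, $H$, $B$ and every family satisfying (2.1). Working in an eigenbasis of $H$ gives

$$2\operatorname{err}(\widetilde X)\le\frac{\|\mathcal L(\widetilde X)-BB^T\|_F}{\|BB^T\|_F}\le2\sqrt\kappa\operatorname{err}(\widetilde X). \tag{2.3}$$

Our lower bounds therefore hold for the usual relative residual. Our upper bounds hold for it after $\epsilon$ is divided by $2\sqrt\kappa$.

Let $\Lambda=\log(1/\epsilon)$. Asymptotic statements refer to fixed $\theta$, arbitrary $p$, and

$$\kappa\to\infty,\qquad \log\log\kappa=o(\Lambda),\qquad \log\Lambda=o(\log\kappa). \tag{2.4}$$

This includes $\epsilon=\kappa^{-c}$ for every fixed $c>0$.

### 2.3. A logarithmic scale for the poles

Define

$$u(s)=\log\frac{s+\kappa}{s+1}\in[0,\log\kappa],\qquad u(\infty)=0,\qquad g(v)=\log\coth\frac{|v|}{4}.$$

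The function $g$ decreases in $|v|$, and $g(v)=2\sum_{j\text{ odd}}e^{-j|v|/2}/j$. Hence

$$g(v)\ge2e^{-|v|/2},\qquad \int_{|v|\ge\Delta}g(v)\,dv\le\pi^2e^{-\Delta/2}, \tag{2.5}$$

with equality in the second relation for $\Delta=0$.

The condition number of $(H+\sigma)^{-1}(H+s)$ is at most $e^{|u(s)-u(\sigma)|}$. A factorization at $\sigma$ can therefore be used in (2.2), with $\theta$ replaced by $e^{-g(u(s)-u(\sigma))}$. The case $\sigma=\infty$ is the unpreconditioned iteration.

## 3. A relaxed ADI method with repeated poles

In this section, we count the inner iterations of a cyclic low-rank ADI method [13, 14] with relaxed tolerances. We write $\|W\|_4=\|WW^T\|_F^{1/2}$ for the Schatten 4-norm, and $X[W]=\mathcal L^{-1}(WW^T)$.

### 3.1. One inexact step

The following is a scale-invariant version of the residual gap analysis in [10].

**Proposition 3.1.** *Let $s>0$ and $Y=(H+s)^{-1}W+(H+s)^{-1/2}G$, where $\|G\|_4\le\eta\|(H+s)^{-1/2}W\|_4$ and $\eta\le1$. Set $W_+=W-2sY$. Then*

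$$\|W_+-(H-s)(H+s)^{-1}W\|_4\le2\eta\|W\|_4,$$

*and $X[W]=2sYY^T+X[W_+]+E$ with $\|H^{1/2}EH^{1/2}\|_F\le8\eta\|W\|_4^2$.*

*Proof.* The first bound follows from $\|(H+s)^{-1/2}\|_2\le s^{-1/2}$. Let $R=(H+s)^{1/2}G$, so that $HY=W+R-sY$. Expanding gives

$$\mathcal L(2sYY^T)=WW^T-W_+W_+^T+2s(RY^T+YR^T).$$

Thus $E=-2s\mathcal L^{-1}(RY^T+YR^T)$. Let $\widehat Y=(H+s)^{1/2}Y$. In an eigenbasis of $H$, each entry of $H^{1/2}\mathcal L^{-1}(RY^T)H^{1/2}$ is the corresponding entry of $G\widehat Y^T$ times

$$\frac{\sqrt{\lambda\lambda'}}{\lambda+\lambda'}\sqrt{\frac{\lambda+s}{\lambda'+s}}\le1,$$

where $\lambda,\lambda'$ are eigenvalues. Therefore $\|H^{1/2}EH^{1/2}\|_F\le4s\|G\|_4\|\widehat Y\|_4\le4\eta(1+\eta)\|W\|_4^2$. ∎

### 3.2. Pole selection

Fix $\delta\in(0,1)$. For $h>0$, let $s_j=e^{jh-1/h}$ for $0\le j<J$, where $J=\lceil(\log\kappa+2/h)/h\rceil+1$. Put $\varrho=\exp\big(-(1-\delta)\pi^2/(2h)\big)$.

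**Proposition 3.2.** *There is an $h>0$, depending only on $\delta$, such that $\prod_j|\lambda-s_j|/(\lambda+s_j)\le\varrho/2$ for all $\lambda\in[1,\kappa]$.*

*Proof.* The product equals $\exp\big(-\sum_jg(2\log(\lambda/s_j))\big)$. The points $\log s_j$ have spacing $h$ and extend at least $1/h$ to each side of $\log\lambda$. By monotonicity, the sum is at least $h^{-1}\int_{2h}^{2/h}g$. This integral tends to $\pi^2/2$ as $h\to0$. ∎

### 3.3. Algorithm outline

**Algorithm 1** (relaxed cyclic ADI).

1. Set $W=B$, $\widetilde X=0$ and $q=\lceil\Lambda/(2\log(1/\varrho))\rceil$.
2. For $i=0,\dots,q-1$, set $\eta_i=\epsilon\varrho^{1-2i}/(64qJ)$ and do the following for $j=0,\dots,J-1$.
   - Compute $Y$ from (2.2) with $s=s_j$ and the least $m$ such that $2\theta^m\le\eta_i$.
   - Update $\widetilde X\leftarrow\widetilde X+2s_jYY^T$ in factored form, and $W\leftarrow W-2s_jY$.

**Theorem 3.3.** *Algorithm 1 returns $\widetilde X$ with $\operatorname{err}(\widetilde X)\le\epsilon$. Under (2.4), each of its $J=(1+o(1))h^{-1}\log\kappa$ poles requires at most*

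$$(1+o(1))\frac{p\,h\,\Lambda^2}{2\pi^2(1-\delta)\log(1/\theta)}$$

*preconditioner applications, and at most as many products with $H$.*

*Proof.* For $i<q$ we have $\varrho^{2i}>\epsilon$, so $\eta_i\le\varrho/(64J)$. By Proposition 3.1, $\|W\|_4$ grows within a cycle by at most the factor $(1+2\eta_i)^J\le\sqrt2$. By Proposition 3.2, a complete cycle multiplies it by at most $\varrho/2+4J\eta_i\le\varrho$. Hence $\|W\|_4^2\le2\varrho^{2i}\|B\|_4^2$ throughout cycle $i$.

The terms $E$ contribute at most $\sum_i16J\eta_i\varrho^{2i}\le\epsilon/4$ to the error. By (2.3), the final $X[W]$ contributes at most $\varrho^{2q}/2\le\epsilon/2$.

For the count, put $\omega=2\log(1/\varrho)=(1-\delta)\pi^2/h$. Then

$$\sum_{i<q}\log\frac2{\eta_i}=\sum_{i<q}(\Lambda-i\omega)+q\log\frac{128qJ}{\varrho}=(1+o(1))\frac{\Lambda^2}{2\omega}.$$

Divide by $\log(1/\theta)$, add $q$ for rounding, and multiply by $p$. ∎

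## 4. A lower bound for all algorithms

In this section, we (i) construct a model problem on a Hilbert space, (ii) bound the volume that each operation can remove, (iii) show that every algorithm for finite matrices yields an approximate solution of the model problem, and (iv) show that a small error forces a small volume.

Tridiagonal Toeplitz matrices are a classical source of lower bounds [12], and volume comparisons are used for reduced bases in [5]. Worst cases for variable preconditioners and a single linear system appear in [9]. We assume $\log\kappa\ge5$.

### 4.1. The model problem

Let $U$ be the forward shift $Ue_j=e_{j+1}$ on the real sequence space $\ell_2$ with basis $e_0,e_1,\dots$. The operator

$$T=\tfrac{\kappa+1}2I-\tfrac{\kappa-1}4(U+U^*)$$

has spectrum $[1,\kappa]$. Put $\zeta_s=\tanh(u(s)/4)$ and $c_s=\frac14(\sqrt{s+1}+\sqrt{s+\kappa})^2$. Direct calculation gives

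$$T+s=c_s(I-\zeta_sU^*)(I-\zeta_sU),\qquad \frac{|\zeta_s-\zeta_z|}{1-\zeta_s\zeta_z}=e^{-g(u(s)-u(z))}. \tag{4.1}$$

We write $\|y\|_s^2=\langle y,(T+s)y\rangle$ for the energy norm. Distances are Euclidean unless stated otherwise.

Let $k_s=(\zeta_s^j)_{j\ge0}$ and $k_s'=(j\zeta_s^{j-1})_{j\ge0}$. Then

$$U^*k_s=\zeta_sk_s,\qquad (U^*-\zeta_s)k_s'=k_s,\qquad (I-\zeta_sU)k_s'=Uk_s.$$

Summing geometric series gives $\|k_s'\|_s^2=c_s/(1-\zeta_s^2)$ and $\operatorname{dist}(k_s',\operatorname{span}k_s)^2=(1-\zeta_s^2)^{-3}$. So $a_s=k_s'/\|k_s'\|_s$ satisfies

$$\|a_s\|_s=1,\qquad \operatorname{dist}(a_s,\operatorname{span}k_s)=\nu_s:=\frac1{\sqrt{c_s}\,(1-\zeta_s^2)}. \tag{4.2}$$

**The operator.** Let $\mathcal F=\mathcal F_0\oplus\bigoplus_{s\in\mathbb S}\mathcal F'_s$. Each $\mathcal F'_s$ is a copy of $\ell_2$. The space $\mathcal F_0$ has an orthonormal basis $f_{ij}$, where $1\le i\le p$ and $1\le j\le m_0=\lfloor\log_2\kappa\rfloor$. Set $\mathcal H=\ell_2\otimes\mathcal F$ and $H=T\otimes I$. The shift $U$ and the energy norms extend to $\mathcal H$ through the first factor.

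**The preconditioners.** For $s\in\mathbb S$, let $J_s$ be a linear isometry from $(\mathcal H,\|\cdot\|_s)$ into $\mathcal F'_s$. Then $\Gamma_s\xi=a_s\otimes J_s\xi$ is an isometry for $\|\cdot\|_s$. Let $\dagger$ denote the adjoint in this inner product, and define

$$C_s=\sqrt{1-\theta^2}\,(I-\Gamma_s\Gamma_s^\dagger)+\Gamma_s\Gamma_s^\dagger,\qquad F_s=C_s+\theta\Gamma_s,\qquad M_s=F_sF_s^\dagger(H+s)^{-1}.$$

**Lemma 4.1.** *The operator $M_s$ is symmetric and satisfies (2.1). Moreover,*

$$\|F_s\xi\|_s=\|(I+\theta\Gamma_s^\dagger)\xi\|_s\qquad(\xi\in\mathcal H). \tag{4.3}$$

*Proof.* Omit the subscript. Since $C\Gamma=\Gamma$, the operator $F=C(I+\theta\Gamma)$ is invertible. Also $C^2=(1-\theta^2)I+\theta^2\Gamma\Gamma^\dagger$, so

$$F^\dagger F=C^2+\theta(\Gamma+\Gamma^\dagger)+\theta^2I=(I+\theta\Gamma)(I+\theta\Gamma^\dagger).$$

This proves (4.3) and places the spectra of $F^\dagger F$ and $FF^\dagger$ in $[(1-\theta)^2,(1+\theta)^2]$. Finally, $\langle(H+s)y,M(H+s)y'\rangle=\langle F^\dagger y,F^\dagger y'\rangle_s$. ∎

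**The right-hand side.** Let $\widehat k_\sigma=k_\sigma/\|k_\sigma\|$, and set

$$b_i=\sum_{j=1}^{m_0}\widehat k_{2^j}\otimes f_{ij},\qquad B=[b_1,\dots,b_p],\qquad x_i(z)=(H+z)^{-1}b_i.$$

Let $\mathcal V_0$ be the span of all the vectors $\widehat k_{2^j}\otimes f_{ij}$. It is invariant under $U^*$. The $b_i$ generate mutually orthogonal cyclic subspaces of $H$ and have a common spectral measure $\mu$. We have $\|BB^T\|_F^2=pm_0^2$.

**Lemma 4.2.** *For $z\in[2,\kappa/4]$, the density of $\mu$ at $z$ is at least $1/(9\pi z)$. Also $\operatorname{dist}(x_i(z),\mathcal V_0)\ge c/z$ for an absolute constant $c>0$.*

*Proof.* The spectral measure of $T$ at $e_0$ is the semicircle law. By (4.1), $k_\sigma=c_\sigma(T+\sigma)^{-1}e_0$. Hence the spectral density of $\widehat k_\sigma$ is

$$\frac{c_\sigma\sqrt{(\sigma+1)(\sigma+\kappa)}}{(\lambda+\sigma)^2}\cdot\frac{8\sqrt{(\lambda-1)(\kappa-\lambda)}}{\pi(\kappa-1)^2}.$$

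Choose $\sigma=2^j$ with $\sigma\le z<2\sigma\le\kappa/2$. Since $c_\sigma\ge\kappa/4$, this density is at least $1/(9\pi\sigma)$ on $[\sigma,2\sigma]$. That proves the first claim. Keeping only the component along $f_{ij}$, we get

$$\operatorname{dist}(x_i(z),\mathcal V_0)^2\ge\min_{t\in\mathbb R}\int_\sigma^{2\sigma}\Big(\frac1{\lambda+z}-t\Big)^2\frac{d\lambda}{9\pi\sigma}.$$

The derivative of $1/(\lambda+z)$ has magnitude at least $1/(16\sigma^2)$ on this interval, which gives the second claim. ∎

### 4.2. Subspaces invariant under the backward shift

For a finite-dimensional $\mathcal V\subset\mathcal H$ with $U^*\mathcal V\subset\mathcal V$, define

$$\mathcal V^{[s]}=\{y:(U^*-\zeta_s)y\in\mathcal V\}.$$

This space contains $\mathcal V$, and adding any of its elements to $\mathcal V$ preserves invariance. For a function $\phi$ analytic on the closed unit disk, dividing $\phi-\phi(\zeta_s)$ by its zero at $\zeta_s$ shows that

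$$\phi(U^*)y-\phi(\zeta_s)y\in\mathcal V\qquad(y\in\mathcal V^{[s]}). \tag{4.4}$$

**Lemma 4.3.** *Let $\mathcal V$ be as above.*

*(a) An exact operation with pole $s$ maps $\mathcal V$ into $\mathcal V^{[s]}$.*

*(b) If $y\in\mathcal V^{[s]}$, then $\|y\|_\sigma\ge\sqrt{c_\sigma}\,(1-\zeta_\sigma\zeta_s)\operatorname{dist}(y,\mathcal V)$ for all $\sigma\ge0$.*

*(c) If $y\in\mathcal V^{[s]}$ and $z_1,\dots,z_R\ge0$, then*

$$\operatorname{dist}\Big(y,\ \mathcal V+\sum_j\mathcal V^{[z_j]}\Big)\ge\exp\Big(-\sum_jg(u(s)-u(z_j))\Big)\operatorname{dist}(y,\mathcal V).$$

*Proof.* (a) By (4.1), $U^*(H+s)=c_s(I-\zeta_sU^*)(U^*-\zeta_s)$, and $(I-\zeta_sU^*)^{-1}$ preserves $\mathcal V$. This settles finite $s$. For $s=\infty$ we have $\zeta_s=0$, and $U^*H$ is a polynomial in $U^*$.

(b) Since $\|Uy\|\ge\|U^*y\|$, we have $\|y\|_\sigma\ge\sqrt{c_\sigma}\|(I-\zeta_\sigma U^*)y\|$. Now apply (4.4).

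(c) Let $\phi(w)=\prod_j(w-\zeta_{z_j})/(1-\zeta_{z_j}w)$. The operator $\phi(U^*)$ is a contraction, being the adjoint of the isometry $\phi(U)$. By (4.4), it maps $\mathcal V+\sum_j\mathcal V^{[z_j]}$ into $\mathcal V$, and it maps $y$ to $\phi(\zeta_s)y$ modulo $\mathcal V$. The value $|\phi(\zeta_s)|$ is given by (4.1). ∎

### 4.3. The volume removed by one operation

Start from $\operatorname{range}(B)$, and repeatedly append the result of one operation applied to a vector of the current subspace. We call the final subspace *reachable* if the operations respect the budget $(N,D,K)$.

Fix distinct test points $z_1,\dots,z_R\in[2,\kappa/4]$, and let $\mathcal X$ be the span of the $pR$ vectors $x_i(z_j)$. Project these vectors onto $\mathcal V^\perp$, and let $\operatorname{vol}(\mathcal V)$ be the square root of their Gram determinant. Computing the joint volume of these vectors and $w$ in two orders gives

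$$\operatorname{vol}(\mathcal V+\operatorname{span}w)=\operatorname{vol}(\mathcal V)\,\frac{\operatorname{dist}(w,\mathcal V+\mathcal X)}{\operatorname{dist}(w,\mathcal V)}\qquad(w\notin\mathcal V). \tag{4.5}$$

We have $x_i(z_j)\in\mathcal V_0^{[z_j]}$, and different values of $i$ are orthogonal. With $u_j=u(z_j)$, Lemmas 4.2 and 4.3(c) give

$$\log\operatorname{vol}(\mathcal V_0)\ge p\sum_j\log\frac c{z_j}-p\sum_{j<j'}g(u_j-u_{j'}). \tag{4.6}$$

The next proposition is the central step.

**Proposition 4.4.** *Let $\mathcal W$ be reachable, and let $\sigma_1,\sigma_2,\dots$ be the poles of its exact operations, listed with repetition. There is a finite-dimensional $U^*$-invariant subspace $\mathcal V\supset\mathcal W+\mathcal V_0$ such that, for every choice of test points,*

$$\log\operatorname{vol}(\mathcal V)\ge\log\operatorname{vol}(\mathcal V_0)-N\log\frac1\theta-\sum_k\sum_jg(u(\sigma_k)-u_j). \tag{4.7}$$

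*Proof.* We follow the operations and maintain $\mathcal V$ together with finite-dimensional subspaces $\Xi_s\subset\mathcal H$ for $s\in\mathbb S$. Let

$$\mathcal G=\ell_2\otimes\Big(\mathcal F_0\oplus\bigoplus_sJ_s\Xi_s\Big).$$

We keep three properties:

1. $\mathcal V$ is $U^*$-invariant and contains $\mathcal V_0$ and all vectors produced so far.
2. $\mathcal V$ and every $\Xi_s$ lie in $\mathcal G$.
3. $F_s\Xi_s\subset\mathcal V$ and $\Xi_s+\Gamma_s\Xi_s\subset\mathcal V^{[s]}$ for every $s$.

They hold initially with $\mathcal V=\mathcal V_0$ and $\Xi_s=\{0\}$. Note that $\mathcal X\subset\mathcal G$ at all times.

*An exact operation.* Append its result $w$ to $\mathcal V$. By Lemma 4.3(a), $w\in\mathcal V^{[\sigma_k]}\cap\mathcal G$, so the three properties persist. By (4.5) and Lemma 4.3(c), the logarithm of the volume decreases by at most $\sum_jg(u(\sigma_k)-u_j)$.

*An application of $M_s$ to $v\in\mathcal V$.* We omit the subscript $s$. If $\xi$ is energy-orthogonal to $\Xi$, then $\Gamma\xi=a\otimes J\xi$ is energy-orthogonal to $\mathcal G$. Consequently,

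$$\Gamma^\dagger\mathcal G\subset\Xi. \tag{4.8}$$

Let $\mathcal Y=\mathcal V^{[s]}\cap\mathcal G$. It contains $\Xi+\Gamma\Xi$, so by (4.8) it is invariant under $C$ and $F^\dagger$. It also contains $(H+s)^{-1}v$. Hence $Mv=F\xi_0$ with $\xi_0=F^\dagger(H+s)^{-1}v\in\mathcal Y$.

If $\xi_0\in\Xi$, then $Mv\in\mathcal V$ and nothing changes. Otherwise let $\xi\in\mathcal Y$ be the component of $\xi_0$ energy-orthogonal to $\Xi$, scaled so that $\|\xi\|_s=1$. Put

$$f=J\xi,\qquad w=F\xi=C\xi+\theta\,a\otimes f,\qquad \mathcal V'=\mathcal V+\operatorname{span}(k\otimes f).$$

Here $f$ is a unit vector and $\ell_2\otimes f\perp\mathcal G$. So $\mathcal V'$ is invariant and has the same volume as $\mathcal V$. Both $C\xi$ and $a\otimes f$ lie in $\mathcal V'^{[s]}$. Replace $\mathcal V$ by $\mathcal V'+\operatorname{span}w$ and $\Xi$ by $\Xi+\operatorname{span}\xi$. The three properties then hold again.

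It remains to estimate the ratio in (4.5), with the spaces before this replacement. Projecting onto $\ell_2\otimes f$ and using (4.2) gives

$$\operatorname{dist}(w,\mathcal V'+\mathcal X)\ge\theta\nu_s.$$

By (4.8), $I+\theta\Gamma^\dagger$ maps $\Xi$ bijectively onto itself, and $\Gamma^\dagger\xi\in\Xi$. Choose $\xi'\in\Xi$ with $(I+\theta\Gamma^\dagger)\xi'=\theta\Gamma^\dagger\xi$. Then (4.3) gives $\|w-F\xi'\|_s=\|\xi\|_s=1$. Since $F\xi'\in\mathcal V'$, Lemma 4.3(b) with $\sigma=s$ yields

$$\operatorname{dist}(w,\mathcal V')\le\nu_s.$$

The volume is therefore multiplied by at least $\theta$. The construction of $\mathcal V$ did not involve the test points. ∎

### 4.4. Finite matrices and randomized algorithms

An algorithm may submit vectors outside the subspace it has generated. To remove this freedom we use a random rotation, as in the simulation arguments of [3, 4, 15], followed by an elimination of the random vectors.

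**Proposition 4.5.** *If an $(N,D,K)$-algorithm has accuracy $\epsilon$, then the model problem has an approximate solution $\widetilde X$ with $\operatorname{err}(\widetilde X)\le3\epsilon$ whose range lies in a reachable subspace.*

*Proof.* *Compression.* Let $\mathcal E\subset\mathcal H$ be finite-dimensional and contain the images of the $b_i$ under all compositions of at most $N+D$ operations. Such a space exists because $\mathbb S$ is finite. With $P$ the orthogonal projector onto $\mathcal E$, set

$$H'=PH|_{\mathcal E},\qquad M_s'=(PM_s^{-1}|_{\mathcal E})^{-1}.$$

The spectrum of $H'$ lies in $[1,\kappa]$. Inverting (2.1) and compressing shows that (2.1) holds for $H'$ and $M_s'$.

A compressed operation agrees with the original one whenever both its argument and the original result lie in $\mathcal E$. The two problems thus have the same reachable subspaces. The error norms agree on operators supported on $\mathcal E$. The compressed solution $X'$ is the Galerkin approximation to $X$ for the bounded coercive operator $\mathcal L$ on Hilbert–Schmidt operators. By enlarging $\mathcal E$, we may assume $\operatorname{err}(X')\le\epsilon$.

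*Rotation.* Take the direct sum of $t+1$ copies of the compressed operators, numbered $0,\dots,t$, and place $B$ in copy $0$. Present this instance to the algorithm in a Haar-distributed orthonormal basis. Treat a basis of the range of its output as $r$ further submitted vectors, to which no operation is applied.

Sample the rotation lazily, only on the span $\mathcal K$ of $B$, the submitted vectors and the answers. Conditionally on the history, it is Haar-distributed on $\mathcal K^\perp$. Thus, in the unrotated coordinates, the new component of a submitted vector has a uniformly random direction in $\mathcal K^\perp$. We can generate this direction by projecting a fresh standard Gaussian vector.

It follows that there are independent Gaussian vectors $\omega_1,\dots,\omega_m$, with $m=N+D+r$, having the following property. Every submitted vector lies in the span of $B$, the earlier answers and the $\omega_k$.

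*Elimination.* Let $\Omega_j\in\mathcal E^m$ collect the components of the $\omega_k$ in copy $j$. The $\Omega_j$ are independent standard Gaussian vectors in a space whose dimension does not depend on $t$. The smallest singular value of $[\Omega_1,\dots,\Omega_t]$ tends to infinity in probability as $t\to\infty$. So for large $t$, with probability greater than $1/2$, we have $\Omega_0=\sum_{j\ge1}\beta_j\Omega_j$ for some $\beta$ with $\|\beta\|_2\le1$.

Choose an outcome in which this holds and the output $\widehat X$ has error at most $\epsilon$. The map

$$\mathcal J(v_0,\dots,v_t)=v_0-\sum_{j\ge1}\beta_jv_j$$

has norm at most $\sqrt2$. It intertwines all operations, maps the right-hand side to $B$, and annihilates every $\omega_k$. Therefore $B$ and the images of the answers span a reachable subspace containing the range of $\widetilde X=\mathcal J\widehat X\mathcal J^T$. The same congruence maps the exact solution to $X'$, so $\operatorname{err}(\widetilde X)\le2\epsilon+\epsilon$. ∎

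### 4.5. Error and volume

Let $\widetilde X$ be as in Proposition 4.5, and let $\mathcal V$ be given by Proposition 4.4. On the cyclic subspace of $b_i$, the exact solution acts by

$$X\,\varphi(H)b_i=\int x_i(z)\varphi(z)\,d\mu(z).$$

Projecting $H^{1/2}(X-\widetilde X)H^{1/2}$ on the left onto $(H^{1/2}\mathcal V)^\perp$ removes $\widetilde X$. Hence

$$9\epsilon^2pm_0^2\ge\sum_i\int z\,\min_{v\in\mathcal V}\|x_i(z)-v\|_0^2\,d\mu(z).$$

For $z\in[1,\kappa]$ we have $c_0(1-\zeta_0\zeta_z)^2\ge\frac\kappa4e^{-u(z)}\ge z/8$. By Lemma 4.3(b), the minimum is at least $\frac z8\operatorname{dist}(x_i(z),\mathcal V)^2$.

Now use $u=u(z)$ as the variable, and put $d_i(u)=z\operatorname{dist}(x_i(z),\mathcal V)$. The interval $2\le u\le\log\kappa-2$ corresponds to points $z\in[2,\kappa/4]$, and $|du|\le dz/z$. Lemma 4.2 gives

$$\sum_i\int_2^{\log\kappa-2}d_i(u)^2\,du\le648\pi\,\epsilon^2pm_0^2. \tag{4.9}$$

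**Theorem 4.6.** *There is an absolute constant $C_0$ with the following property. Suppose that an $(N,D,K)$-algorithm has accuracy $\epsilon$, and put $\Lambda_*=\log\big(1/(C_0\epsilon\log\kappa)\big)$. Then, for every $\Delta\ge0$ such that $L=\log\kappa-4-(2K+1)\Delta\ge1$,*

$$N\log\frac1\theta\ \ge\ \frac{pL}{2\pi^2}\left(\Lambda_*-\frac{\pi^2D\,e^{-\Delta/2}}{pL}\right)_+^2. \tag{4.10}$$

*Proof.* The numbers $u(\sigma_k)$ take the value $0$ and at most $K$ other values. So there is a set $\mathcal T\subset[2,\log\kappa-2]$ of measure $L$ at distance at least $\Delta$ from all of them.

By Hadamard's inequality, $\operatorname{vol}(\mathcal V)\le\prod_{i,j}d_i(u_j)/z_j$. Combining this with (4.6) and (4.7) gives

$$N\log\frac1\theta+\sum_{k,j}g(u(\sigma_k)-u_j)+p\sum_{j<j'}g(u_j-u_{j'})\ge\sum_{i,j}\log\frac c{d_i(u_j)}.$$

Average over independent points $u_1,\dots,u_R$ that are uniform in $\mathcal T$. Use (2.5) on the left, and Jensen's inequality with (4.9) on the right. For a suitable $C_0$, we obtain

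$$N\log\frac1\theta+\frac{\pi^2RD\,e^{-\Delta/2}}L+\frac{\pi^2pR(R-1)}{2L}\ge pR\Lambda_*.$$

Let $y$ be the expression in parentheses in (4.10), and assume $y>0$. The choice $R=\lceil Ly/\pi^2\rceil$ gives

$$N\log\frac1\theta\ge pR\Big(y-\frac{\pi^2(R-1)}{2L}\Big)\ge\frac{pLy^2}{2\pi^2}.\qquad∎$$

**Discussions.** The logarithm of the volume must fall by an amount of order $p\log\kappa\,\Lambda^2$. An exact solve acts on all test points near its pole at once, and can remove an amount of order $\Lambda$. A preconditioner application removes at most $\log(1/\theta)$, because its error points in a new direction. This explains why a factorization at a nearby pole is more useful than a preconditioner at the correct one.

## 5. Optimal costs

We now match Theorem 4.6 with upper bounds, and then apply the same volume estimate to a matrix function.

### 5.1. Preconditioners and a few factorizations

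**Theorem 5.1.** *Assume (2.4), and fix $K\ge0$ and $\alpha>0$. The least $N$ for which an $(N,p\kappa^\alpha,K)$-algorithm has accuracy $\epsilon$ is given by (1.2). Moreover, every algorithm of accuracy $\epsilon$ with $K$ factorizations and $D\le p\kappa^{o(1)}$ needs $N\ge(1-o(1))N_0$. The value $(1+o(1))N_0$ is attained with $K=0$ and $D\le N$.*

*Proof.* By (2.4), $\Lambda_*=(1-o(1))\Lambda$. If $(4K+2)\alpha<1$, take $\Delta=2\alpha\log\kappa$ in Theorem 4.6. Then $De^{-\Delta/2}\le p$ and $L=(1-(4K+2)\alpha)\log\kappa-4$, which gives the lower bound in (1.2). Letting $\alpha\to0$ proves the second assertion. The third follows from Theorem 3.3 by letting $\delta\to0$.

For the upper bound in (1.2), fix $0<\alpha'<\alpha$ and put $\Delta=2\alpha'\log\kappa$. Let $\sigma_0=\infty$, and factorize at the poles $\sigma_k$ defined by $u(\sigma_k)=\min\{2k\Delta,\log\kappa\}$ for $1\le k\le K$.

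Run Algorithm 1 with one change. If $u(s_j)\le(2K+1)\Delta$, then $u(s_j)$ is within $\Delta$ of some $u(\sigma_k)$, and we use the pole $\sigma_k$ in the inner iteration. By section 2.3, these solves require $O(p\kappa^{\alpha'}\Lambda^2\log\kappa)=o(p\kappa^\alpha)$ exact operations in total.

The other poles satisfy $s_j\le2\kappa^{1-(4K+2)\alpha'}$. Their number is at most $(1-(4K+2)\alpha')_+h^{-1}\log\kappa+O(1)$. Apply Theorem 3.3 to these poles, and let $\delta\to0$ and $\alpha'\to\alpha$. ∎

Without relaxation, that is, with the tolerance $\eta_0$ in every cycle, the count in Theorem 3.3 doubles. The factor of two saved by relaxation is thus asymptotically the largest possible worst-case saving. Tangential directions, recycling and sketching cannot improve on it.

### 5.2. Repeated poles without preconditioners

**Theorem 5.2.** *Let $\kappa$ be sufficiently large, $\epsilon\le1/\kappa$ and $2K+5\le\log\kappa$. The least $D$ for which a $(0,D,K)$-algorithm has accuracy $\epsilon$ is*

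$$\Theta\big(p(K+1)\,\kappa^{1/(4K+2)}\log(1/\epsilon)\big),$$

*with absolute constants.*

*Proof.* Take $\Delta=(\log\kappa-4)/(2K+1)-1$ in Theorem 4.6, so that $L=2K+1$. With $N=0$, this gives $D\ge pLe^{\Delta/2}\Lambda_*/\pi^2$, which is the lower bound.

For the upper bound, put $\Delta=\log\kappa/(2K+1)$, $\sigma_0=\infty$ and $u(\sigma_k)=2k\Delta$. Let $P$ be the orthogonal projector onto the span of $H^jB$ and $(H+\sigma_k)^{-j}B$, for $0\le j\le m$ and $1\le k\le K$.

If $H\psi=\lambda\psi$, then $X\psi=(H+\lambda)^{-1}BB^T\psi$. The Chebyshev iterate for this system, formed with the nearest $\sigma_k$ on the $u$ scale, lies in the range of $P$. Its error is at most $2e^{-mg(\Delta)}\|BB^T\psi\|$. Summing over an eigenbasis gives

$$\|(I-P)X\|_F\le2e^{-mg(\Delta)}\|BB^T\|_F.$$

The Galerkin solution minimizes the error in the norm induced by $\mathcal L$. Its Frobenius error is therefore at most $\sqrt\kappa\,\|X-PXP\|_F$, and $\operatorname{err}\le4\kappa^{3/2}e^{-mg(\Delta)}$. By (2.5), $m=O(e^{\Delta/2}\Lambda)$ suffices. Building the space and the projected matrix takes $O(p(K+1)m)$ operations. ∎

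For $K$ proportional to $\log\kappa$, the cost is $\Theta(p\log\kappa\log(1/\epsilon))$. Theorem 4.6 with $\Delta=0$ shows that further factorizations cannot lower this order.

### 5.3. Fractional powers

The squared logarithm persists when only one vector is requested.

**Theorem 5.3.** *Fix $0<\gamma<1$. Assume (2.4) and $\log\kappa=o(\Lambda)$. Suppose that an $(N,\kappa^{o(1)},0)$-algorithm computes $H^{-\gamma}b$ to relative error $\epsilon$, with probability at least $1/2$ on every instance. Then $N\ge(\frac12-o(1))N_0$, where $p=1$.*

*Proof.* The proof of Proposition 4.5 applies to a vector output, since $(H')^{-\gamma}b\to H^{-\gamma}b$ as $\mathcal E$ exhausts $\mathcal H$. In the model problem with $b=b_1$ and $x=x_1$, we thus have $\operatorname{dist}(H^{-\gamma}b,\mathcal V)\le3\epsilon\|b\|$, where $\mathcal V$ is given by Proposition 4.4.

Apply the trapezoidal rule with step $h=2\pi^2/\Lambda$ to

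$$\lambda^{-\gamma}=\frac{\sin\pi\gamma}\pi\int_{\mathbb R}\frac{e^{(1-\gamma)v}}{\lambda+e^v}\,dv.$$

By Poisson summation, the error is $O(e^{-2\pi^2/h})=O(\epsilon)$ for $\lambda\ge1$. Truncation to $O(\Lambda^2)$ nodes $z_j=e^{jh}$ adds another $O(\epsilon)$. So $y=\sum_jw_jx(z_j)$, with $w_j=h\pi^{-1}\sin(\pi\gamma)z_j^{1-\gamma}$, satisfies $\operatorname{dist}(y,\mathcal V)\le e^{-(1-o(1))\Lambda}$.

Fix a small $\delta>0$, and use the nodes in $[\kappa^\delta,\kappa^{1-\delta}]$ as test points. Their number is $R=(1-2\delta+o(1))h^{-1}\log\kappa$. We need three estimates, which follow from the series for $g$ and from (2.5).

- Nodes in $[\kappa^{\delta/2},\kappa^{1-\delta/2}]$ have spacing $(1-o(1))h$ on the $u$ scale. For a test point $z_j$, the sum of $g(u_j-u_i)$ over such nodes on one side of it is at most $(1+o(1))\pi^2/(2h)=(\frac14+o(1))\Lambda$.
- All other nodes contribute $o(1)$ to this sum.
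- Summed over all test points, the nodes below $\kappa^\delta$ contribute $O(h^{-2})=o(R\Lambda)$.

For a test point $z_j$, let $\phi_j$ be the Blaschke product vanishing at $\zeta_{z_i}$ for all nodes except the test points $z_i\le z_j$. Apply the contraction $\phi_j(U^*)$ to $y$ and use (4.4). The distance from $x(z_j)$ to the span of $\mathcal V$ and the preceding test vectors is then at most

$$\frac{\operatorname{dist}(y,\mathcal V)}{w_j\,|\phi_j(\zeta_{z_j})|}.$$

Here $w_j\ge e^{-o(\Lambda)}$. Multiplying these bounds gives $\log\operatorname{vol}(\mathcal V)\le-(\frac34-o(1))R\Lambda$.

On the other hand, (4.6) gives $\log\operatorname{vol}(\mathcal V_0)\ge-(\frac14+o(1))R\Lambda$. The products with $H$ contribute $O(DR\kappa^{-\delta/2})=o(1)$ to (4.7). Therefore $N\log(1/\theta)\ge(\frac12-o(1))R\Lambda$. Let $\delta\to0$. ∎

For $\gamma=1/2$, the Zolotarev approximation uses asymptotically $\Lambda\log\kappa/(2\pi^2)$ real poles [8]. Solving each system separately costs $(1+o(1))N_0$, so that method is within a factor of two of optimal.

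## 6. Conclusion

We have determined the worst-case number of preconditioner applications for symmetric Lyapunov equations, including the leading constant and the effect of a fixed number of factorizations. It is linear in the rank of $B$ and quadratic in the number of digits requested. A relaxed ADI iteration with repeated poles attains it, and no adaptive or randomized low-rank method does better. With a logarithmic number of reusable factorizations, the dependence on the number of digits becomes linear.

The results concern real poles, exact arithmetic and unrestricted dimension. The lower bounds carry over to any class of stable matrices containing the symmetric ones. Sharp constants for nonnormal matrices, and the remaining factor of two for the inverse square root, are left open.
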